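# Functional Space Analysis of the Power of the Wasserstein Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein distance between real and generated samples is a standard statistic for deciding whether a generator fits the data. For two samples of size $n$ from the same distribution it is already of order $n^{-1/d}$, and the resulting test is widely believed to suffer from the curse of dimensionality. We determine its detection threshold. For smooth positive densities on the torus of dimension $d\ge5$, the permutation test based on $W_2$ has power tending to one when the distributions are at distance $\gg n^{-1/4-1/d}$. Its power tends to its level when they are at distance $\ll n^{-1/4-1/d}$. The proof expands the objective around the equilibrium in the functional space and uses the spectrum of the weighted Laplacian to compute both the signal and the noise.

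## 1 Introduction

The value of the Wasserstein adversarial game (Arjovsky et al., 2017) gives a natural test of fit. One matches $n$ real points to $n$ generated points at minimal cost, and compares this cost with the costs obtained after random relabelings. The test has no tuning parameter, but its multivariate theory has long been incomplete (Ramdas et al., 2017). The standard guarantee comes from the triangle inequality and detects a distance $\varepsilon$ once $n\gg\varepsilon^{-d}$. This bound has motivated replacements such as projected distances (Wang et al., 2022). To our knowledge, the number of samples that the original test needs has remained open.

Wasserstein tests are consistent against fixed alternatives (Hallin et al., 2021; González-Delgado et al., 2023). The central limit theorem of del Barrio and Loubes (2019) degenerates when the two distributions coincide; see del Barrio et al. (2025). Closest to us, Feng and Mordant (2026) found the null limit law of the cost between the uniform measure on the torus and one sample in dimensions two to four. Feng (2026) continued this study in higher dimensions, and González-Sanz et al. (2026) obtained fast rates for one-sample potentials. Detection thresholds are known for nearest neighbor tests (Bhattacharya, 2020). For the Wasserstein test one must also track the cost under perturbations far smaller than its bias, although the matching depends on the data globally and discontinuously.

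Part of our approach resembles the method of Khrulkov, Babenko and Oseledets (2021). They expand the GAN objective to second order in the generator and discriminator *functions*, discard the divergence-free part of the generator variation, and diagonalize the rest with the weighted Laplacian of the data distribution. They use its eigenvalues to describe the speed of training. We use an analogous expansion and the same eigenvalues to describe what the discriminator can detect from $n$ samples. The link between random matching and the Laplacian goes back to Caracciolo et al. (2014) and Ambrosio et al. (2019). We obtain three results.

- We show that a small smooth discrepancy adds its squared Wasserstein distance to the statistic, even far below the scale of the bias. The main tool is a convexity property of the expected assignment cost.
- We show that the permutation distribution has spread of exact order $n^{-1/2-2/d}$, for every smooth positive density.
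- We conclude that the detection threshold is $n^{-1/4-1/d}$, without logarithmic factors (Theorem 6). The critical sample size is $\varepsilon^{-4d/(d+4)}$, whose exponent stays below $4$.

## 2 Second-order approximation of the test statistic

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $c(x,y)=\operatorname{dist}(x,y)^2$. We observe independent samples of size $n$ from $\mu_-$ and $\mu_+$. The statistic $T$ is the squared $W_2$ distance between their empirical measures, that is, the minimal average cost of a perfect matching. Let $T^*$ be the same statistic after a uniformly random permutation of the $2n$ points. The test of level $\alpha\in(0,1)$ rejects when
$$\hat p=\mathbb P(T^*\ge T\mid\text{data})\le\alpha .$$

**Technical assumptions.** We fix $d\ge5$ and a convex class $\mathcal P$ of probability densities on $\mathbb T^d$ that is bounded away from zero and bounded in every $C^k$. The measures $\mu_\pm\in\mathcal P$ may depend on $n$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d$, $\mathcal P$ and fixed exponents. We put
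$$r=n^{-1/d},\qquad \sigma=r^2n^{-1/2}.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. A bound containing $n^{o(1)}$ holds with $n^\epsilon$ for every fixed $\epsilon>0$ and all large $n$. Functions and measures are extended periodically to $\mathbb R^d$.

The empirical measure $\hat\mu_n$ of any $\mu\in\mathcal P$ satisfies
$$\mathbb E\,W_p^p(\hat\mu_n,\mu)\lesssim r^p\qquad(1\le p<\infty).\tag{1}$$
For the uniform measure and $d\geq3$, see Goldman and Trevisan (2021). The bound transfers to $\mathcal P$ through the Lipschitz transport maps of Moser (1965).

**Weighted Laplace operator.** Let $\mu=(\mu_-+\mu_+)/2$ have density $\rho$, and write $\mu_\pm=(1\pm g)\mu$. Define $\operatorname{div}_\mu v=\rho^{-1}\operatorname{div}(\rho v)$ and $\Delta_\mu=\operatorname{div}_\mu\nabla$. Let $e_0=1,e_1,\dots$ be an orthonormal eigenbasis of $-\Delta_\mu$ in $L_2(\mu)$, with eigenvalues $0=\xi_0<\xi_1\le\cdots$. The Poincaré constant $\xi_1$ is bounded below on $\mathcal P$.

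Suppose that $h$ has unit norm and lies in the span of the $e_k$ with $\xi_k\le\lambda$, where $\lambda\ge\xi_1$. Elliptic regularity gives $\|h\|_{H^l}\lesssim\lambda^{l/2}$. By interpolation, $\|h\|_\infty+\lambda^{-1/2}\|\nabla h\|_\infty\lesssim\lambda^{d/4}$. Taking the supremum over $h$ and summing over dyadic $\lambda$ gives
$$\sum_{0<\xi_k\le\Lambda}\Big(\frac{e_k(x)^2}{\xi_k}+\frac{|\nabla e_k(x)|^2}{\xi_k^2}\Big)\lesssim\Lambda^{d/2-1},\qquad\sum_{0<\xi_k\le\Lambda}\xi_k^{-2}\lesssim\Lambda^{d/2-2}.\tag{2}$$

**The linearized game.** Let $u$ be the mean-zero solution of $-\Delta_\mu u=g$, and put
$$v=\nabla u,\qquad \delta^2=\|v\|_\mu^2=\sum_{k\ge1}\frac{\langle g,e_k\rangle_\mu^2}{\xi_k}.$$
The function $u$ plays the role of the discriminator variation, and $v$ that of the generator variation. For densities bounded above and below, $W_2$ is comparable to the $\dot H^{-1}$ distance (Peyre, 2018). Hence $W_2(\mu_-,\mu_+)\asymp\delta$.

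Define generators $G_t$, $|t|\le1$, by $G_0=\mathrm{id}$ and $\partial_tG_t=\frac{v}{1+tg}\circ G_t$. By the continuity equation, $G_t$ pushes $\mu$ to $(1+tg)\mu$. We can therefore realize the observations as $G_{-1}X_i$ and $G_1Y_j$, where $X_1,\dots,X_n,Y_1,\dots,Y_n$ are independent with law $\mu$.

We also list these $2n$ points as $S_1,\dots,S_{2n}$. Let $V$ be the minimal average cost of matching the $X_i$ to the $Y_j$. The optimal matching is almost surely unique, and $X_{(j)}$ denotes the partner of $Y_j$. The function $V$ is Lipschitz, and
$$\mathbb E|\nabla V|^2=\tfrac8n\,\mathbb EV\lesssim r^2/n.\tag{3}$$

**Theorem 1.** *Let $\eta=\|u\|_{C^5}$ be sufficiently small, and let $z$ be a shortest representative of $y-x$. Then*
$$c(G_{-1}x,G_1y)=c(x,y)+4u(y)-4u(x)+2|v(x)|^2+2|v(y)|^2+B(x,y),$$
*where $|B|\lesssim\eta|z|^2+\eta^4$. The function*
$$B_0(x,y)=2z\cdot\big(v(x)+v(y)\big)-4u(y)+4u(x)$$
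*is antisymmetric almost everywhere and satisfies $|B_0|\lesssim\eta|z|^3$. For $|z|\le1/4$ we have $|B-B_0|\lesssim\eta^2|z|^2+\eta^4$.*

*Proof.* Taylor expansion in $t$ gives $G_{\pm1}=\mathrm{id}\pm v+\frac12\big((\nabla v)v-gv\big)+O(\eta^3)$. The quadratic term is $O(\eta^2)$-Lipschitz, so
$$G_1y-G_{-1}x=z+v(x)+v(y)+O(\eta^2|z|+\eta^3).$$
For $|z|\le1/4$, square this identity and use $|v(x)+v(y)|^2=2|v(x)|^2+2|v(y)|^2+O(\eta^2|z|^2)$. This gives the bound on $B-B_0$. The bound on $B_0$ is the error of the trapezoidal rule. For $|z|>1/4$ it suffices that $B=O(\eta)$. ∎

The terms in $u$ and $v$ contribute equally to all matchings, and their mean is $4\delta^2$. This is the signal. A direct bound on the effect of $B_0$ has size $\eta r^3$, which is much larger than the signal at the threshold when $d$ is large. The next two sections show that this effect cancels.

## 3 The empirical discriminator

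Let $M_i$ be an optimal matching of $Y_2,\dots,Y_n$ with the points $X_l$, $l\ne i$, and let $A_i$ be its total cost. Define
$$H(y)=\min_i\{c(X_i,y)+A_i\},\qquad f=-H/2,\qquad\varphi(y)=|y|^2/2+f(y).$$
Then $nV=H(Y_1)$, and $\varphi$ is convex. Write $\partial f(y)=\partial\varphi(y)-y$. If $i$ is a minimizer at $y$, a shortest representative of $X_i-y$ belongs to $\partial f(y)$. Moreover,
$$\text{if $(X_b,Y_j)$ is an edge of some $M_a$, then $b$ is a minimizer at $Y_j$.}\tag{4}$$
To see this, give the edges $(X_i,Y_1)$ the costs $-A_i$. Every matching $M_i\cup\{(X_i,Y_1)\}$ is then optimal. By complementary slackness, the optimal dual variable at $X_i$ is $-A_i$ up to a common constant, and all edges of all $M_a$ are tight. This is (4).

We measure edge lengths by the periodic $\frac14$-Lipschitz function
$$Z(w)=\sup\{|p|-|y-w|/4:\ y\in\mathbb R^d,\ p\in\partial f(y)\}.$$
We have $0\le Z\le\sqrt d/2$, and each of the above edges at $Y_j$ has length at most $Z(Y_j)$. The next estimate is in the spirit of Goldman et al. (2021). Its proof uses the level set method of Caffarelli and Peral (1998).

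**Theorem 2.** *For every $q\ge3$ we have $\mathbb E\int Z^q\lesssim r^q$ and $\max_i\mathbb EZ(S_i)^q\lesssim r^q$. Moreover, $\|Z\|_\infty\le rn^{o(1)}$ w.o.p.*

*Proof.* We will choose a large parameter $K$. Constants $C$ do not depend on it.

*Step 1: monotonicity.* For $p\in\partial f(y)$ and $p'\in\partial f(y+h)$,
$$(p'-p)\cdot h\ge-|h|^2.\tag{5}$$
It follows that $|\nabla f|\ge|p|/3$ almost everywhere on the ball $\mathbb B(y+p/4,|p|/8)$. If $|p|>|y-w|/4$, this ball lies in $\mathbb B(w,5|p|)$. With $\mathcal M$ the Hardy–Littlewood maximal operator, we obtain
$$Z\le C\mathcal M|\nabla f|,\qquad\|Z\|_q\le C\|\nabla f\|_q.\tag{6}$$

Fix $\epsilon>0$. By (1), w.o.p. every ball of radius $\epsilon$ contains some $Y_j$ whose edge is shorter than $\epsilon$. Choosing this point in $\mathbb B(y+p/2,\epsilon)$ and using (5) gives $|p|\le C\epsilon$. Thus $\|Z\|_\infty\le\epsilon_0$ w.o.p. for every fixed $\epsilon_0>0$.

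*Step 2: Helmholtz decomposition.* Let $r\le\lambda\le K^{-2}$, $L=K\lambda$ and $s=\sqrt{r\lambda}$. A subscript $L$ denotes convolution with a standard mollifier of radius $L$. We claim that
$$|\{|\nabla f_L|>\lambda/2\}|\le CK^q\!\int\! Z^q+\frac C\lambda\int_{Z>L}\!Z+\frac{C}{(\lambda L)^{q-1}}\int_{Z\le L}\!Z^{2q-2}+D_\lambda,\tag{7}$$
where $D_\lambda\ge0$ and $\mathbb ED_\lambda\le CK(r/\lambda)^{q+1}$.

Glue the optimal matching to $W_{2q+2}$-optimal couplings of the two empirical measures with $\mu$. This gives a law $\gamma$ of lifted quadruples $(y',y,x,x')$ such that $x\in\partial\varphi(y)$ and both $x'$ and $y'$ have law $\mu$ on the torus. Put $\ell=|x-x'|+|y-y'|$ and $z'=x'-y'$. Then
$$\mathbb E\int\ell^{2q+2}d\gamma\le Cr^{2q+2},\qquad |z'|\le Z(y')+2\ell.$$
The flux $\mathbf j=\iint_0^1z'\,\delta_{y'+tz'}\,dt\,d\gamma$ is divergence-free. Therefore
$$\nabla f_L=\mathcal T(\rho\nabla f_L-\mathbf j_L),\qquad \mathcal T=\nabla(\operatorname{div}\rho\nabla)^{-1}\operatorname{div}.$$
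The operator $\mathcal T$ is pseudodifferential of order zero. It is thus bounded on $L_p$ for $1<p<\infty$ and of weak type $(1,1)$ (Stein, 1993). We split its argument into four terms.

The first is $E_0=\rho\nabla f_L-(\rho\nabla f)_L$, which satisfies $\|E_0\|_q\le CL\|Z\|_q$. What remains is the mollification of
$$\int\Big[(\nabla f(y')-z')\delta_{y'}+z'\Big(\delta_{y'}-\int_0^1\delta_{y'+tz'}dt\Big)\Big]d\gamma .$$
Let $E_1$ be the contribution of the quadruples with $Z(y')>L$ or $\ell>s$. Then
$$\|E_1\|_1\le C\int_{Z>L}Z+C\int_{\ell>s}(L+\ell)\,d\gamma.$$

For the other quadruples, let $E_2$ and $E_3$ be the contributions of the two summands. We have
$$|\nabla f(y')-z'|\le s+\operatorname{diam}\partial\varphi(\mathbb B(y',s))\le s+Cs^{1-d}\,\Delta\varphi(\mathbb B(y',4s)).$$
The last inequality holds for every convex function, by subtracting a supporting plane and comparing spherical means. If $E_2(w)\ne0$, then $Z\le CL$ on $\mathbb B(w,6L)$, so $\Delta\varphi(\mathbb B(w,5L))\le CL^d$. Averaging over $y'\in\mathbb B(w,L)$ gives $\|E_2\|_\infty\le Cs$. Finally, $|z'|\le3L$, and the Lipschitz bound on the mollifier gives
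$$|E_3(w)|\le Cs+CL^{-d-1}\int_{\mathbb B(w,4L)}Z^2\mathbf 1_{Z\le L}.$$

Apply the $L_q$ bound for $\mathcal T$ to $E_0$ and the weak bound to $E_1$. Apply the $L_{2q+2}$ bound to the parts of size $Cs$, and the $L_{q-1}$ bound to the rest of $E_3$. Markov's inequality yields (7).

*Step 3: rigidity.* Call $w$ *regular* if both empirical measures agree with $\mu$, up to a factor $1\pm\kappa$, on every cube of the grid $w+\kappa\lambda\mathbb Z^d$ inside $\mathbb B(w,\lambda/\kappa)$. We claim that there is $\kappa=\kappa(K)>0$ such that, for $\lambda\le\kappa^2$ and regular points $w$ of differentiability,
$$\mathcal M|\nabla f|(w)\le K\lambda\quad\Longrightarrow\quad|\nabla f(w)-\nabla f_L(w)|\le\lambda/2.\tag{8}$$

Otherwise, take counterexamples with $\kappa\to0$ and rescale them to
$$\tilde\varphi(y)=|y|^2/2+\lambda^{-2}\big(f(w+\lambda y)-f(w)\big).$$
By (6), every $x\in\partial\tilde\varphi(y)$ satisfies $|x-y|\le CK+|y|/4$. A subsequence converges locally uniformly to a convex function $\varphi_\infty$. The same inequality shows that $x$ stays bounded exactly when $y$ does. Hence the rescaled and normalized matchings converge, along a further subsequence, to a coupling of Lebesgue measure with itself supported in $\partial\varphi_\infty$.

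Almost no point lies in the subdifferentials at two distinct points. Therefore $|\partial\varphi_\infty(E)|=|E|$ for all Borel sets $E$, that is, $\det\nabla^2\varphi_\infty=1$ in the Alexandrov sense. By the Jörgens–Calabi–Pogorelov theorem, every such convex function on $\mathbb R^d$ is quadratic (see Figalli, 2017). The averages of $|\nabla\varphi_\infty(y)-y|$ over all centered balls are at most $K$, so $\nabla\varphi_\infty(y)-y$ is constant. Subgradients converge locally uniformly when the limit is smooth, which contradicts the failure of (8).

*Step 4: summation.* By Chernoff's bound, a given $w$ is irregular with probability at most $C_K\exp(-c_K(\lambda/r)^d)$. Let $\epsilon_0=\min(\kappa^2,K^{-2})$ and $\Omega=\{\|Z\|_\infty\le\epsilon_0\}$. Bound $|\{|\nabla f|>\lambda\}|$ using (7) and (8), and integrate against $q\lambda^{q-1}d\lambda$ over $[r,\epsilon_0]$. With (6) and the maximal inequality, this gives
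$$\mathbb E\mathbf 1_\Omega\|\nabla f\|_q^q\le C(K^{-q}+K^{1-q}+K^{-1})\,\mathbb E\mathbf 1_\Omega\|\nabla f\|_q^q+C_Kr^q.$$
For large $K$ the first term is absorbed. Since $\Omega$ holds w.o.p., we obtain $\mathbb E\int Z^q\lesssim r^q$.

The Lipschitz property gives $\|Z\|_\infty^{q+d}\lesssim\int Z^q$. As $q$ is arbitrary, the uniform bound follows. Finally, partition the torus into cubes $Q$ of side $\asymp r$, containing $N_Q$ sample points each. Then
$$\frac1n\sum_iZ(S_i)^q\lesssim\sum_QN_Q\int_Q(Z+r)^q .$$
Since $\mathbb EN_Q^2\lesssim1$, the right side has expectation $O(r^q)$ by Cauchy–Schwarz. We conclude by exchangeability and, for $Y_1$, by its independence of $Z$. ∎

## 4 Convexity in the functional space

We regard a point $Y_j$ as the function $i\mapsto c(X_i,Y_j)$. The expected assignment cost turns out to be convex in the distribution of these functions. The argument below uses a property of permanents that appears in Bapat (1988). A related concavity property for matroids is due to Dughmi et al. (2011).

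**Lemma 1.** *Fix $h_3,\dots,h_n\in\mathbb R^n$, and let $\mathcal A(h_1,h_2)=\min_\pi\sum_jh_j(\pi(j))$, where $\pi$ ranges over permutations. Then $\iint\mathcal A\,d\tau\,d\tau\ge0$ for every compactly supported finite signed measure $\tau$ of total mass zero.*

*Proof.* Consider the symmetric bilinear form $P(x,y)=\operatorname{per}(x,y,e^{-\beta h_3},\dots,e^{-\beta h_n})$, with entrywise exponentials. Alexandrov's inequality for permanents (see van Lint, 1981) states that $P(x,\mathbf 1)^2\ge P(x,x)P(\mathbf 1,\mathbf 1)$ for all real $x$. Put $l(x)=P(x,\mathbf 1)/P(\mathbf 1,\mathbf 1)^{1/2}$. Then $k(x,y)=1-P(x,y)/(l(x)l(y))$ is a positive semidefinite kernel on positive vectors, and $k(x,x)<1$. We have
$$-\log P(x,y)=-\log l(x)-\log l(y)+\sum_{m\ge1}k(x,y)^m/m .$$
The series is positive semidefinite by the Schur product theorem. The other two terms vanish against a measure of mass zero. It remains to note that $-\beta^{-1}\log P(e^{-\beta h_1},e^{-\beta h_2})\to\mathcal A(h_1,h_2)$ uniformly as $\beta\to\infty$. ∎

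Let $J\subset\{1,\dots,n\}$ contain $1$. Consider a measurable function $B(x,y)$, which may also depend on the sample points other than $(Y_j)_{j\in J}$. Let $V_B$ be the minimal average cost when the edges at $Y_j$, $j\in J$, have cost $c+B$. Put
$$\langle B\rangle=\frac1n\sum_{j\in J}B(X_{(j)},Y_j).$$

**Theorem 3.** *Suppose that $|B|\le b(r^2+c)$ with $1/n\le b\le1/2$. Then $V+\langle B\rangle-V_B$ is nonnegative, and its expectation is at most $b^2r^2n^{o(1)}$.*

*Proof.* Nonnegativity follows by using the unperturbed matching.

Condition on all points other than $(Y_j)_{j\in J}$. Let $a_l$ be the expected minimal total cost when $l$ of the rows in $J$ are perturbed. Apply Lemma 1 with $\tau$ equal to the difference between the laws of a perturbed and an unperturbed row. It gives $a_{l+2}-2a_{l+1}+a_l\ge0$, so $a_{|J|}-a_0\ge|J|(a_1-a_0)$. Hence
$$\mathbb E\big[V+\langle B\rangle-V_B\big]\le\mathbb E\int\mathcal R\,d\mu,$$
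where, with $a$ the minimizer defining $H(y)$,
$$\mathcal R(y)=H(y)+B(X_a,y)-\min_i\{c(X_i,y)+B(X_i,y)+A_i\}\geq0 .$$
We have reduced the problem to the perturbation of one row.

Let $R=rn^\epsilon$ with $\epsilon$ small. Since $\mathcal R$ is bounded, Theorem 2 allows us to assume that $\|Z\|_\infty\le R$. Then $|X_a-y|\le R$ and $H$ is $2R$-Lipschitz. As $A_i\ge H(X_i)$,
$$c(X_i,y)+A_i-H(y)\ge|X_i-y|^2-2R|X_i-y|.$$
It follows that the perturbed minimizer $a'$ satisfies $|X_{a'}-y|\le5R$, and that $\mathcal R\lesssim bR^2$.

If $\mathcal R(y)>0$, then $a'\ne a$ and
$$|c(X_{a'},y)+A_{a'}-c(X_a,y)-A_a|\lesssim bR^2 .$$
For fixed $a,a'$ this confines $y\in\mathbb B(X_a,R)$ to a slab of volume $O(bR^{d+1}/|X_a-X_{a'}|)$. The sum of $|X_a-X_{a'}|^{-1}$ over pairs at distance at most $6R$ has expectation $O(n^2R^{d-1})$. The resulting bound is $O(b^2n^2R^{2d+2})=O(b^2r^2n^{(2d+2)\epsilon})$. ∎

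**Corollary 1.** *Suppose that $B(x,y)$ depends on the other sample points only through those within distance $r$ of $y$, and that $|B|\lesssim n$. Suppose also that w.o.p. $|B(X_{(j)},Y_j)|\le br^2$ for all $j\in J$, where $b\ge1/n$. Then*
$$\mathbb E\big|\langle B\rangle-\mathbb E\langle B\rangle\big|\le b\sqrt\sigma\,n^{o(1)}.$$

*Proof.* Truncating $B$ at $\pm br^2$ has a negligible effect. Let $t=\sqrt\sigma/(br^2)$, so that $tb=n^{1/d-1/4}\to0$. By Theorem 3, $\langle B\rangle$ differs from $(V_{tB}-V)/t$ by at most $b\sqrt\sigma\,n^{o(1)}$ in $L_1$.

Replacing one sample point changes one row or column of the cost matrix, together with a number of nearby rows that has bounded second moment. All entries are bounded. By the Efron–Stein inequality, $V$ and $V_{tB}$ have variance $O(1/n)$. Finally, $n^{-1/2}/t=b\sqrt\sigma$. ∎

## 5 Fluctuations at the equilibrium

### 5.1 Expansion in eigenfunctions

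The Poincaré inequality and (3) give $\operatorname{Var}V\lesssim r^2/n$. This would be sharp if $V$ were concentrated on the lowest modes. We show that these modes carry little variance, which gains a factor $r^2$.

**Theorem 4.** *We have $\operatorname{Var}V\lesssim\sigma^2$.*

*Proof.* Expand $V$ in the basis $\prod_ie_{k_i}(S_i)$. The *energy* of a basis function is $\sum_i\xi_{k_i}$, and its *degree* is the number of nonzero $k_i$. Let $\mathbb E_i$ denote integration in $S_i$, and put $D_i=1-\mathbb E_i$. The operator $N=\sum_iD_i$ multiplies each basis function by its degree. Unmarked norms are taken in $L_2(\mu^{\otimes2n})$.

Let $\Lambda=\kappa r^{-2}$ with a small constant $\kappa$, and let $U$ be the projection of $V$ on the energies in $(0,\Lambda]$. By (3),
$$\|V-\mathbb EV-U\|^2\lesssim\sigma^2/\kappa.\tag{9}$$
All degrees in $U$ are at most $\Lambda/\xi_1$. Put $F=N^{-1}U$. Below, $k$ ranges over $0<\xi_k\le\Lambda$, and $\mathcal G$ ranges over the index sets of the two samples. For each $\mathcal G$ define
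$$F_k=\frac1n\sum_{j\in\mathcal G}\mathbb E_j[e_k(S_j)F],\qquad\Gamma_k=\frac1{\xi_k}\sum_{i\in\mathcal G}\nabla e_k(S_i)\cdot\nabla_iV .$$
Jensen's inequality and Parseval's identity give
$$\sum_k\|F_k\|^2\le\frac{\langle F,NF\rangle}n,\qquad\sum_k\xi_k\|F_k\|^2\le\frac\Lambda n\|F\|^2.\tag{10}$$
Integration by parts gives $\sum_{\mathcal G,k}\mathbb E[F_k\Gamma_k]=\mathbb E[\tilde UV]$, where
$$\tilde U=\sum_{\mathcal G}\sum_{i\in\mathcal G}\sum_k\Big(e_k(S_i)F_k-\frac{\nabla e_k(S_i)\cdot\nabla_iF_k}{\xi_k}\Big),\qquad\mathbb E\tilde U=0.$$

*Step 1: $\tilde U$ is close to $U$.* Split $F_k=\mathbb E_iF_k+D_iF_k$. The function $F$ is symmetric within each sample. Hence $\sum_ke_k(S_i)\mathbb E_i\mathbb E_j[e_k(S_j)F]$ equals $D_iF$ if $i=j$, and $D_i\mathbb E_jF$ otherwise. The terms $\mathbb E_iF_k$ therefore contribute
$$U-\frac1n\sum_{\mathcal G}\sum_{i\ne j\in\mathcal G}D_iD_jF,$$
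which is within $\Lambda\|U\|/(n\xi_1)$ of $U$.

The other terms contribute $\sum_iR_i$, where
$$R_i=-\sum_k\xi_k^{-1}\operatorname{div}_\mu\big(D_iF_k\,\nabla e_k\big)$$
and the divergence acts on $S_i$. Suppose first that $F$ has pure degree $m$. Then $R_i$ has pure degree $m-1$, and each basis function in it involves $S_i$. Thus $\|\sum_iR_i\|^2\le m\sum_i\|R_i\|^2$. By (2) and Cauchy–Schwarz,
$$R_i^2\lesssim\Lambda^{d/2-1}\sum_k\big(\xi_k(D_iF_k)^2+|\nabla_iF_k|^2\big).$$
Summing over $i$ and using (10),
$$\Big\|\sum_iR_i\Big\|^2\lesssim m\Lambda^{d/2-1}\sum_{\mathcal G,k}(m\xi_k+\Lambda)\|F_k\|^2\lesssim\frac{\Lambda^{d/2}}n\,m^2\|F\|^2=\kappa^{d/2}\|U\|^2 .$$
Different degrees are orthogonal, so the bound holds for general $F$. Fixing $\kappa$ small gives $\|\tilde U-U\|\le\|U\|/2$ for large $n$.

*Step 2: $\sum_k\mathbb E\Gamma_k^2\lesssim r^4$.* By symmetry it suffices to treat the second sample. With $z_j=Y_j-X_{(j)}$,
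$$\Gamma_k=\frac2{n\xi_k}\sum_j\nabla e_k(Y_j)\cdot z_j=\frac2{n\xi_k}\sum_j\big(e_k(Y_j)-e_k(X_j)\big)+\Gamma_k',$$
where $\Gamma'_k$ is the Taylor remainder. The first term does not involve the matching. Its second moments sum to $\frac8n\sum_k\xi_k^{-2}\lesssim r^4$, by (2).

For a unit vector $(a_k)$ put $h=\sum_ka_ke_k/\xi_k$, so that $\|h\|_{H^{2+l}}\lesssim r^{-l}$. Partition the torus into cubes $Q$ of side $\asymp r$. The Sobolev inequality on each cube gives $\frac1n\sum_Q\sup_Q|\nabla^2h|^2\lesssim1$. Let $m_Q$ be the sum of $|z_j|^2$ over the edges that meet $Q$. Then $|\sum_ka_k\Gamma'_k|\lesssim\frac1n\sum_Qm_Q\sup_Q|\nabla^2h|$, and so
$$\sum_k(\Gamma_k')^2\lesssim\frac1n\sum_Qm_Q^2 .$$

Put $\omega_{jQ}=(1+\operatorname{dist}(Y_j,Q)/r)^{-d-1}$ and $t_j=(1+|z_j|/r)^{d+3}$. By Hölder's inequality,
$$\frac{m_Q^2}{r^4}\le\Big(\sum_j\omega_{jQ}t_j\Big)^2\le\Big(\sum_j\omega_{jQ}\Big)^3+\sum_j\omega_{jQ}t_j^4 .$$
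The sum $\sum_j\omega_{jQ}$ has independent terms in $[0,1]$ and bounded mean, hence a bounded third moment. Also $\sum_Q\omega_{jQ}\lesssim1$, and $\mathbb Et_j^4\lesssim1$ by Theorem 2. This completes the step.

Combining the two steps with (10),
$$\|U\|^2=\mathbb E[UV]\le C\sigma\|U\|+\tfrac12\|U\|\,\|V-\mathbb EV\| .$$
Together with (9), this proves the theorem. ∎

### 5.2 Spread of the permutation distribution

Let $V^*$ be the value of $V$ after a uniformly random permutation of $S_1,\dots,S_{2n}$. We show that the scale $\sigma$ persists in $V-V^*$. As in Chatterjee (2019), we look for a perturbation that changes the statistic more than it changes the law of the sample.

**Theorem 5.** *There is a constant $C$ such that $\limsup_n\mathbb P(|V-V^*|\le\epsilon\sigma)\le C\epsilon$ for every $\epsilon>0$.*

*Proof.* Condition on the permutation. Let $J$ index the points $Y_j$ that remain in the second sample, and let $I$ index those that move to the first. With probability tending to one, $|I|,|J|\ge n/3$. We assume this, and relabel so that $1\in J$.

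Take a smooth radial function $0\le\zeta\le1$, supported in the unit ball and equal to one near zero. For a small constant $\theta$ define
$$\omega(y)=\sum_{i\in I}(Y_i-y)\,\zeta\Big(\frac{y-Y_i}{\theta r}\Big),\qquad\mathcal D=\sum_{j\in J}\omega(Y_j)\cdot\nabla_{Y_j}.$$
Both $\mathcal DV$ and $\mathcal DV^*$ have the form $\langle B\rangle$ for their respective matchings, with $B(x,y)=2\omega(y)\cdot(y-x)$. By Theorem 2 and Chernoff's bound, Corollary 1 applies with $b=n^{o(1)}$. Since $d\ge5$, both derivatives are within $o(r^2)$ of their means in $L_1$.

To compute the means, let $H$ be the function of Section 3 for the matching in question, with $Y_1$ removed. Let $S=Y_i$ for some $i\in I$, and put
$$\Theta(w)=w\cdot\big(\nabla H(S-w)-\nabla H(S+w)\big).$$
Integrate in $Y_1=S+w$ and replace $\rho(S+w)$ by $\rho(S)$. By Theorem 2, each mean equals
$$\frac{|I||J|}{2n}\,\mathbb E\Big[\rho(S)\int\zeta\Big(\frac w{\theta r}\Big)\Theta(w)\,dw\Big]+O(r^3).\tag{11}$$

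*The original labels.* Here $S$ belongs to the second sample. Take a minimizer $a$ at $S$, and let $X_b$ be the partner of $S$ in $M_a$. By (4), $b\ne a$ is also a minimizer at $S$. Concavity of $H(S+w)-|w|^2$ then gives
$$\Theta(w)\ge2|w\cdot(X_a-X_b)|-4|w|^2 .$$
For a large constant $K_0$, both $X_a$ and $X_b$ lie in $\mathbb B(S,K_0r)$ with probability at least $3/4$. The expected number of pairs from the first sample in this ball at distance below $c_0r$ is $O(K_0^dc_0^d)$. Taking $c_0$ small shows that $\mathbb E|X_a-X_b|\gtrsim r$. By (11), there is $c_1>0$ independent of $\theta$ with
$$\mathbb E\mathcal DV\ge(c_1-C\theta)\theta^{d+1}r^2-O(r^3).$$

*The permuted labels.* Rename the permuted samples as $X$ and $Y$, so that $S$ is now one of the $X_l$. Fix $|w|\le\theta r$ and $K\geq1$, and put $y_\pm=S\pm w$. We always have $\Theta(w)\lesssim\theta r(Z(S)+r)$. If $Z(S)\le Kr$ and the minimizers at $y_+$ and $y_-$ agree, then $\Theta(w)\le0$.

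Suppose that $Z(S)\le Kr$ and that the minimizers $a$ at $y_+$ and $b$ at $y_-$ differ. Exchanging the signs if needed, assume that $X_a\ne S$. Let $Y_j$ be the partner of $X_a$ in $M_b$. The points $X_a,X_b,Y_j$ all lie in $\mathbb B(S,CKr)$. We have $A_b=c(X_a,Y_j)+A_{abj}$, where $A_{abj}$ is the minimal total cost with $X_a,X_b,Y_1,Y_j$ removed. The values of $a$ and $b$ change order between $y_+$ and $y_-$, so
$$\big|c(X_a,y_+)-c(X_a,Y_j)+A_a-A_{abj}-c(X_b,y_+)\big|\le CK\theta r^2 .$$

For fixed indices, the last three terms do not depend on $X_a$. Hence $X_a$ lies in a slab of volume at most $C_K\theta r^{d+1}/|Y_j-y_+|$. Integrating in $X_a$, $Y_j$ and $X_b$ and summing over the indices bounds the probability of this situation by
$$C_K\cdot n\theta r^{d+1}\cdot nr^{d-1}\cdot(1+nr^d)=2C_K\theta .$$
Since $\mathbb P(Z(S)>Kr)\lesssim1/K$, Cauchy–Schwarz and (11) give
$$\mathbb E\mathcal DV^*\le C(K^{-1}+C_K\theta)^{1/2}\theta^{d+1}r^2+O(r^3).$$

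*Integration by parts.* Choose $K$ large and then $\theta$ small. For $U=V-V^*$ we obtain $\mathbb E\mathcal DU\gtrsim r^2$. Let $\chi$ be the truncation of the identity at $\pm\epsilon\sigma$. Then
$$\mathbb E\big[\mathbf 1_{|U|\le\epsilon\sigma}\mathcal DU\big]=-\mathbb E\Big[\chi(U)\sum_{j\in J}\operatorname{div}_\mu\omega(Y_j)\Big]\lesssim\epsilon\sigma\sqrt n=\epsilon r^2 .$$
Indeed, the summands are independent and centered given $(Y_i)_{i\in I}$, and their unconditional second moments are bounded. The left side equals $\mathbb P(|U|\le\epsilon\sigma)\,\mathbb E\mathcal DU+o(r^2)$, which proves the claim. ∎

## 6 Power

We can now compare the signal with the noise.

**Theorem 6.** *Let $d\ge5$ and $\alpha\in(0,1)$. For any sequence of pairs $\mu_-,\mu_+\in\mathcal P$,*
$$\mathbb P(\hat p\le\alpha)\longrightarrow\begin{cases}1,&\text{if }\ n^{1/4+1/d}\,W_2(\mu_-,\mu_+)\to\infty,\\[2pt] \alpha,&\text{if }\ n^{1/4+1/d}\,W_2(\mu_-,\mu_+)\to0.\end{cases}$$

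*Proof.* The two cases are $\delta/\sqrt\sigma\to\infty$ and $\delta/\sqrt\sigma\to0$. We use the same permutation in $T^*$ and $V^*$.

*Step 1: independent signs.* After the permutation, the observations are $G_{s_i}S_i^*$. Here the $S_i^*$ are independent with law $\mu$, and $s$ is an independent uniformly random balanced vector of signs. Couple $s$ with a vector $s'$ of independent signs so that they differ in $O(\sqrt n)$ places on average. Let $T'$ be the statistic of the points $G_{s'_i}S_i^*$.

These points are independent with law $\mu$, so $T'=O_P(r^2)$. Since $\|G_1-G_{-1}\|_\mu\lesssim\delta$, the triangle inequality gives
$$\sqrt{T^*}=\sqrt{T'}+O_P(n^{-1/4}\delta).\tag{12}$$
If $\delta\ge r^{3/4}$, then $\sqrt{T^*}=o_P(\delta)$, whereas $\sqrt T\ge W_2(\mu_-,\mu_+)-O_P(r)$. In this case $\mathbb E\hat p=\mathbb P(T^*\ge T)\to0$.

Passing to subsequences, we may therefore assume that $\delta<r^{3/4}$. Put $\bar\delta=\max(\delta,\sqrt\sigma)$. The function $u$ is bounded in every $C^k$, and $\|u\|_\mu\le\delta/\sqrt{\xi_1}$. Interpolation gives $\eta\le\bar\delta n^{o(1)}$. In particular, $\eta^3\le r^2$ for large $n$ and $\eta^4=o(\bar\delta^2)$.

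*Step 2: the observed statistic.* Take $J=\{1,\dots,n\}$ and the function $B$ of Theorem 1. Then
$$T=V_B+\frac4n\sum_j\big(u(Y_j)-u(X_j)\big)+\frac2n\sum_i|v(S_i)|^2 .$$
The middle term is $O_P(\delta/\sqrt n)$, which is $o_P(\bar\delta^2)$ because $d\ge5$. The last term is $4\delta^2+O_P(\eta^2/\sqrt n)$. Since $|B|\lesssim\eta(r^2+c)$, Theorems 1–3 give
$$V_B=V+\langle B_0\rangle+o_P(\bar\delta^2).$$
Exchanging the two samples changes the sign of $\langle B_0\rangle$, so its mean is zero. Corollary 1 with $b=\bar\delta rn^{o(1)}$ shows that $\langle B_0\rangle=o_P(\bar\delta^2)$. Thus
$$T=V+4\delta^2+o_P(\bar\delta^2).\tag{13}$$

*Step 3: the permuted statistic.* The Markov operator $\mathcal Kh=(h\circ G_1+h\circ G_{-1})/2$ preserves $\mu$. For Lipschitz $h_1,h_2$, let $\psi(t)=\langle h_1,h_2\circ G_t\rangle_\mu$. A change of variables gives $\psi'(t)=\langle h_1\circ G_t^{-1},v\cdot\nabla h_2\rangle_\mu$. Hence
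$$|\langle h_1,(\mathcal K-1)h_2\rangle_\mu|\le\frac12\int_0^1|\psi'(t)-\psi'(-t)|\,dt\lesssim\eta^2\|\nabla h_1\|_\mu\|\nabla h_2\|_\mu .$$

Let $\mathcal K_j$ act on the $j$-th point. It is a contraction of $L_2$ and commutes with $\nabla_i$ for $i\ne j$. Telescoping and (3) give
$$\mathbb E(T'-V^*)^2=2\sum_i\Big\langle V,(1-\mathcal K_i)\prod_{j<i}\mathcal K_jV\Big\rangle\lesssim\frac{\eta^2r^2}n=o(\bar\delta^4).$$
Combining this with (12) and (13),
$$T-T^*=V-V^*+4\delta^2+O_P(\delta\sqrt\sigma)+o_P(\bar\delta^2).\tag{14}$$

*Step 4: the two regimes.* Suppose that $\delta/\sqrt\sigma\to\infty$. By Theorem 4, $V-V^*=O_P(\sigma)$. Then (14) gives $\mathbb E\hat p\to0$.

Suppose that $\delta/\sqrt\sigma\to0$. Then $T-T^*=V-V^*+o_P(\sigma)$. By Theorem 5, the two differences have the same nonzero sign with probability tending to one. Hence $\mathbb E|\hat p-\hat p_0|\to0$, where $\hat p_0=\mathbb P(V^*\ge V\mid S_1,\dots,S_{2n})$. This is a permutation $p$-value of exchangeable points, and the probability of a tie tends to zero. Its law therefore converges to the uniform law on $[0,1]$. ∎

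**Discussion.** The bias of $T$ has order $n^{-2/d}$, but the permuted statistic has the same bias, and it cancels in (14). The power depends on the comparison between $4\delta^2$ and $\sigma$. At $d=100$, the exponent in the required sample size is $400/104\approx3.85$, whereas the standard guarantee gives $100$. These exponents describe a fixed dimension as $\varepsilon\to0$. We do not control the growth of the constants with $d$.

**Example: a single eigenfunction.** Fix $\mu$ and $k\ge1$, and let $\mu_\pm=(1\pm a_ne_k)\mu$. The signal is $4a_n^2/\xi_k$. At a given amplitude it is largest for the first eigenfunction, which attains the Poincaré constant. This is also the mode that limits the speed of training in Khrulkov et al. (2021).

For $n^{-1/2}\ll a_n\ll n^{-1/4-1/d}$, comparing the sample means of $e_k$ detects the difference, while the Wasserstein test asymptotically does no better than chance. The test thus has zero Pitman efficiency in every dimension $d\ge5$.

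**What about rough densities?** Some regularity is necessary. For arbitrary distributions, every test needs a number of samples whose exponent grows linearly with $d$ (Do Ba et al., 2011). Our proofs also use equal sample sizes, the quadratic cost and the absence of a boundary. We make no claim outside this setting, and we do not compute the limiting power at the threshold itself.

## 7 Conclusion

We determined the detection threshold of the Wasserstein permutation test for smooth positive densities on the torus in dimensions five and higher. A second-order expansion in the functional space identifies the signal with the quadratic form of the inverse weighted Laplacian, and convexity of the expected assignment cost keeps this expansion valid far below the bias. The eigenbasis of the same operator bounds the noise. The resulting threshold is $n^{-1/4-1/d}$, so the test detects discrepancies far smaller than the $n^{-1/d}$ allowed by the standard guarantee.
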